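# Counting Local Optima and Price Equilibria under the Nested Logit Model with Product-Differentiated Price Sensitivities

Claude

*Autonomous unpublished manuscript*

We ask how many local optima a multi-product profit function can have, and how many pure equilibria a pricing game can have, under the two-level Nested Logit model with unconstrained prices and constant unit costs. Call the ratio of the largest to the smallest price sensitivity in a nest its *spread*. Let $K_N(t)$ be the ratio of the largest to the smallest zero of the Laguerre polynomial $L_N^{(t-1)}$. We prove that a nest with coefficient $\gamma<1$ can produce $N\ge2$ local maxima if and only if it is allowed $N$ products and a spread above $K_N(1/\gamma-1)$. The maximum counts multiply across nests. For $n$ identical single-nest firms with $\gamma<n/(n-1)$, we show that $N$ products and a spread above $K_N\big(\frac{n}{(n-1)\gamma}-1\big)$ permit $2N-1$ equilibria. We prove the converse for the Multinomial Logit model, and for the Nested Logit model without a no-purchase option. Thus a symmetric Multinomial Logit duopoly can have 3, 5 and 7 equilibria exactly when the allowed spread exceeds about 5.83, 15.13 and 29.13. For non-identical single-nest firms with a no-purchase option, we give a pairwise inequality that is necessary and sufficient for every game with given nest coefficients and spread bounds to have a unique equilibrium.

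*Key words:* multi-product pricing; Nested Logit model; local optima; multiple equilibria; Laguerre polynomials; Chebyshev systems

---

## 1. Introduction

A firm that prices a line of substitutable products typically solves first order conditions or runs a local search. An analyst who predicts the outcome of price competition does the same for several firms at once. Both need to know how many different answers the computation can return. This paper studies that number under the Nested Logit (NL) model and its special case, the Multinomial Logit (MNL) model.

Hanson and Martin (1996) observe that logit profit is not concave in prices. Li and Huh (2011) recover concavity in market shares when the products of a nest share one price sensitivity and nest coefficients are at most one. Gallego and Wang (2012) let each product have its own sensitivity and reduce each nest to one variable, the *adjusted markup*. They prove unimodality when the nest coefficient $\gamma$ and the spread $\kappa$ satisfy $\gamma\ge1$ or $\kappa\le1/(1-\gamma)$, and they give a numerical example with three stationary points outside this range. Later work treats deeper trees (Li et al. 2015) and constraints on prices (Rayfield et al. 2015, Pham and Mai 2026). We know of no earlier result on how many local optima appear once unimodality fails.

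We determine the maximum number exactly, for all nest coefficients, spreads and numbers of products. In a single nest with $\gamma<1$ and enough products, it rises by one each time the spread passes a ratio of extreme Laguerre zeros, and it grows like $\sqrt\kappa$. The first threshold also follows from the inequality of Kantorovich (1948). The higher ones need a different argument.

For competition, Gallego et al. (2006) and Aksoy-Pierson et al. (2013) give uniqueness conditions for single-product firms, and Sándor (2004) treats multi-product firms under simple logit demand. Nocke and Schutz (2018) prove existence, and give sufficient conditions for uniqueness, for a broad class of demand systems that includes the logit. In the present model, Gallego and Wang (2012) show that the equilibria form a lattice. They give a sufficient condition for uniqueness among identical firms, and for non-identical firms they obtain uniqueness within a region of markups. We replace these conditions by sharp global ones. For identical firms we also find the exact maximum number of equilibria, under MNL demand and under NL demand without a no-purchase option.

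The closest mathematical question we know concerns the number of modes of a Gaussian mixture with bounded means. Its order of growth was found by Dytso et al. (2020), Kashyap and Krishnapur (2020) and Polyanskiy and Wu (2020), using Jensen's formula and Fourier analysis. Our counting problem is nonlinear in the mixing weights, and we solve it by deformation. We show that the spread can always be reduced unless all inflection points of the profit, as a function of market share, have merged. When they have merged, the price sensitivities form a quadrature rule for a gamma distribution, which is where the Laguerre zeros come from.

Section 2 counts local optima, Section 3 treats competition, and Section 4 counts price jumps in dynamic pricing. Section 5 states what remains open. Auxiliary lemmas are in Appendix A and the main proofs are in Appendix B.

## 2. Nested Logit Model

There are $n$ nests, and nest $i$ has coefficient $\gamma_i>0$. Its product $k$ has quality $\alpha_{ik}$, price sensitivity $\beta_{ik}>0$, unit cost $c_{ik}$ and price $p_{ik}\in\mathbb R$. The *spread* of the nest is $\max_k\beta_{ik}/\min_k\beta_{ik}$. Write

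$$V_i=\sum_k e^{\alpha_{ik}-\beta_{ik}p_{ik}},\qquad P_i=\sum_k(p_{ik}-c_{ik})e^{\alpha_{ik}-\beta_{ik}p_{ik}},\qquad a_i=V_i^{\gamma_i}.$$

The market share and profit of nest $i$ are

$$Q_i=\frac{a_i}{a_0+\sum_{l=1}^n a_l},\qquad R_i=Q_i\frac{P_i}{V_i}.\tag{1}$$

The no-purchase attraction is $a_0=1$, except that Section 3.1 also allows $a_0=0$. The MNL model has all $\gamma_i=1$.

We use the reduction of Gallego and Wang (2012). Since $\partial P_i/\partial p_{ik}=(p_{ik}-c_{ik}-1/\beta_{ik})\,\partial V_i/\partial p_{ik}$, the first order conditions for the prices of nest $i$ force

$$p_{ik}=c_{ik}+1/\beta_{ik}+\theta_i\quad\text{for all }k,\tag{2}$$

with a common adjusted markup $\theta_i$. Define

$$W_i(\theta)=\sum_k b_{ik}e^{-\beta_{ik}\theta},\qquad b_{ik}=e^{\alpha_{ik}-\beta_{ik}c_{ik}-1}/\beta_{ik}.$$

We call a function of this form, with positive coefficients and positive exponents $\beta_{ik}$, a *positive exponential sum*. Its number of *terms* is its number of distinct exponents, and its spread is that of the nest. Every such sum arises from some choice of qualities. Maximizing product by product gives

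$$P_i(\mathbf p_i)\le\theta V_i(\mathbf p_i)+W_i(\theta)\quad\text{for all }\mathbf p_i,\theta,\tag{3}$$

with equality exactly when (2) holds with $\theta_i=\theta$. Along (2), $V_i=-W_i'(\theta_i)$ takes each positive value once. By (3), global optimization can therefore be carried out over $\theta_i$.

Drop the nest index, and regard $V$ and $a$ as functions of $\theta$ along (2). Put

$$t=\frac1\gamma-1,\quad w=\frac WV,\quad v=\frac{W''}V,\quad f=a(\theta+w),\quad \phi=\theta-tw,\quad G=f-a\phi=\frac{aw}\gamma .$$

Here $w$ and $v$ are the sales-weighted means of $1/\beta_k$ and $\beta_k$, and $\phi$ is Gallego and Wang's adjusted nest-level markup. Differentiation gives

$$w'=wv-1,\qquad a'=-\gamma va,\qquad f'=a'\phi,\qquad G'=-a\phi'.\tag{4}$$

By Cauchy–Schwarz, $w'\ge0$. Also $w'\to0$ as $\theta\to\pm\infty$, because one exponent then dominates.

### 2.1. Thresholds for a Single Nest

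Hold the other nests fixed, and let $Z>0$ be their total attraction plus $a_0$. The nest's profit is $f/(Z+a)$, and

$$\Big(\frac f{Z+a}\Big)'=\frac{a'\,(Z\phi-G)}{(Z+a)^2},\qquad (Z\phi-G)'=(Z+a)\phi',\qquad \phi'=1-tw'.\tag{5}$$

So the profit is unimodal if $\phi'>0$, as is the case when $\gamma\ge1$. When $\gamma<1$, its oscillation is controlled by the zeros of $w'-1/t$. Throughout, zeros are counted with multiplicity unless they are called distinct.

For $t>0$, let $L_N=L_N^{(t-1)}$ be the Laguerre polynomial of degree $N$, which is orthogonal for the gamma density $x^{t-1}e^{-x}/\Gamma(t)$. Denote its zeros by $0<x_{N,1}<\dots<x_{N,N}$, and set

$$K_N(t)=x_{N,N}/x_{N,1}.$$

Interlacing of zeros gives $1=K_1<K_2<\cdots$. The following is our main technical result.

**Theorem 1** *Let $t>0$ and $N\ge2$. Suppose $W$ is a positive exponential sum for which $w'-1/t$ has at least $2N-2$ real zeros. Then $W$ has at least $N$ terms and spread at least $K_N(t)$. The spread exceeds $K_N(t)$ if there are two distinct zeros.*

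The extremal nests imitate the power law $W=\theta^{-t}$, for which $w'-1/t$ vanishes identically. The next statement is a local form of the classical interpolation of completely monotone functions by exponential sums (see Braess 1986).

**Proposition 1** *Let $t>0$ and $N\ge 1$. For $\mathbf y\in\mathbb R^{2N}$ near $\mathbf 1=(1,\dots,1)$, there is an $N$-term positive exponential sum $W_{\mathbf y}$ such that the positive zeros of $\theta^{-t}-W_{\mathbf y}(\theta)$ are exactly $y_1,\dots,y_{2N}$. Its coefficients and exponents are continuous in $\mathbf y$, and $W_{\mathbf 1}$ has spread $K_N(t)$.*

For $t>0$, $\kappa\ge1$ and $m\ge1$, define

$$\mathcal N(t,\kappa,m)=\max\{N\le m:\ N=1\text{ or }K_N(t)<\kappa\},$$

and put $\mathcal N=1$ when $t\le0$. The first nontrivial threshold is $K_2(t)=(\sqrt{1+t}+1)/(\sqrt{1+t}-1)$. Table 1 lists some others.

**Table 1: The thresholds $K_N(t)$**

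| $t$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|
| 1/2 | 9.90 | 29.06 | 59.11 | 100.42 |
| 1 | 5.83 | 15.13 | 29.13 | 47.96 |
| 2 | 3.73 | 8.29 | 14.74 | 23.11 |

As $N\to\infty$, $x_{N,N}\sim4N$ and $x_{N,1}\sim j_{t-1}^2/(4N)$, where $j_{t-1}$ is the first positive zero of the Bessel function $J_{t-1}$ (Szegő 1975, Chapters VI and VIII). Hence, for fixed $t>0$ and no limit on the number of products,

$$\mathcal N(t,\kappa,\infty)\sim\tfrac14\,j_{t-1}\sqrt\kappa\qquad(\kappa\to\infty).\tag{6}$$

### 2.2. Local Optima with Multiple Nests

Now let one firm choose all prices to maximize $R=\sum_iR_i$. The case $n=1$ is included.

**Theorem 2** *Consider all instances in which nest $i$ has coefficient $\gamma_i$, at most $m_i$ products and spread at most $\kappa_i$. Let $\mathcal N_i=\mathcal N(1/\gamma_i-1,\kappa_i,m_i)$.*

*(a) In every instance, $R$ has at most $\prod_i\mathcal N_i$ local maximizers in the space of price vectors.*

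*(b) In some instance, $R$ has exactly $\prod_i\mathcal N_i$ local maximizers, and all of them are global.*

For one nest with $\gamma<1$, a second local maximum becomes possible only above the spread $(1+\sqrt\gamma)^2/(1-\gamma)$. This is up to four times the bound of Gallego and Wang (2012). A nest never has more local maxima than products.

**Example 1** *The non-unimodal example of Gallego and Wang (2012, Example 2) has five products, $\gamma=0.915$ and spread $74.99$. For this $\gamma$, $K_2\approx45.0$ and $K_3\approx153.1$. So two products are enough to create two local maxima, and no number of products within that spread can create a third.*

## 3. Oligopolistic Competition

Let there be $n\ge2$ firms. Firm $i$ owns nest $i$ and chooses its prices to maximize $R_i$. By an equilibrium we mean a pure Nash equilibrium.

### 3.1. Number of Equilibria

Suppose first that the firms are identical. Every equilibrium is then symmetric, as Gallego and Wang (2012) show for $a_0=1$; Appendix B includes a short proof that also covers $a_0=0$. Substituting $Z=a_0+(n-1)a$ into $Z\phi=G$ gives

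$$(n-1)\,a\,(\tau w-\theta)=a_0\,\phi,\qquad\text{where }\ \tau=\frac{n}{(n-1)\gamma}-1>t.\tag{7}$$

When $\gamma<1$, a root of (7) need not be an equilibrium, since it need not be a global best response.

**Theorem 3** *Fix $n\ge2$, $\gamma>0$ and $a_0\in\{0,1\}$. Consider all games among $n$ identical firms with at most $m$ products each and spread at most $\kappa$. Let $\mathcal N=\mathcal N(\tau,\kappa,m)$.*

*(a) Some game has at least $2\mathcal N-1$ equilibria.*

*(b) If $\gamma=1$ or $a_0=0$, no game has more than $2\mathcal N-1$ equilibria.*

*(c) If $\big(\frac{\kappa-1}{\kappa+1}\big)^2\le\frac{n-1}n\gamma$, no game has more than one equilibrium.*

The inequality in (c) says that $\tau\le0$ or $\kappa\le K_2(\tau)$. By (a), it cannot be weakened when $m\ge2$.

In the MNL model each firm's profit is unimodal in its adjusted markup, yet the game can have many equilibria. The rows $t=1$ and $t=1/2$ of Table 1 give the spreads beyond which a symmetric MNL duopoly and triopoly, respectively, can have 3, 5, 7 and 9 equilibria. By (6), the maximum for the duopoly is asymptotic to $\frac12j_0\sqrt\kappa\approx1.20\sqrt\kappa$ when the number of products is unrestricted.

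**Example 2** *Take an MNL duopoly with $a_0=1$ and zero costs. Each firm has $\boldsymbol\beta=(1,10)$ and $\boldsymbol\alpha=(1+\log10,\,1+\log600)$. Equation (7) reads*

$$10(1-\theta)e^{-\theta}+60(1-10\theta)e^{-10\theta}=\theta .$$

*Its roots are approximately $0.156$, $0.372$ and $0.792$, and all three are equilibria. Each firm's profit equals $\theta$, so the best equilibrium pays about five times the worst.*

### 3.2. Uniqueness with Non-identical Firms

We return to $a_0=1$ and let the firms differ in every parameter. Given nest coefficients $\gamma_i$ and spread bounds $\kappa_i$, define

$$\delta_i=\max\Big\{0,\ 1-\frac1{\gamma_i}\Big(\frac{\kappa_i-1}{\kappa_i+1}\Big)^2\Big\}.$$

**Condition 1** $\delta_i\delta_j\ge1/4$ *for all $i\ne j$.*

**Theorem 4** *Consider all games with $a_0=1$ in which firm $i$ owns one nest, with coefficient $\gamma_i$ and spread at most $\kappa_i$.*

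*(a) Under Condition 1, every game has exactly one equilibrium.*

*(b) If Condition 1 fails, some game with at most two products per firm has at least three equilibria.*

The condition involves no qualities, costs or market shares. In the MNL model, a common spread bound may be as large as $3+2\sqrt2$. If only one firm has unequal sensitivities, its spread may be as large as $7+4\sqrt3$. Unlike the symmetric threshold, Condition 1 does not relax as firms are added, because two firms can still hold nearly the whole market.

## 4. Price Jumps in Dynamic Pricing

Suppose the products of a single nest draw on one resource, as in Gallego and Wang (2012, Section 4.1). At each state of the dynamic program the firm solves

$$\max_{\mathbf p}\ R(\mathbf p)-\Delta\,Q(\mathbf p),\tag{8}$$

where $\Delta$ is the marginal value of capacity. The thresholds of Section 2 determine how often a gradual change in $\Delta$ can force an abrupt change in prices.

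**Corollary 1** *Let the nest have coefficient $\gamma$, at most $m$ products and spread at most $\kappa$, and let $\mathcal N=\mathcal N(1/\gamma-1,\kappa,m)$. The solution of (8) is unique and continuous in $\Delta$, except at no more than $\mathcal N-1$ values of $\Delta$, where all prices jump upward. Some such nest has exactly $\mathcal N-1$ jumps.*

## 5. Discussion and Conclusion

One family of constants gives the exact maximum number of local optima, of price jumps, and of equilibria in the symmetric games of Theorem 3(b). In each case the spread bounds the count regardless of the length of the product line. A firm that has estimated only its price sensitivities and nest coefficients can therefore bound the number of local optima before it knows qualities or costs.

Two counts remain open. For identical firms with $\gamma\ne1$ and a no-purchase option, we prove the lower bound $2\mathcal N-1$ and the exact uniqueness threshold, but no matching upper bound beyond that threshold. For non-identical firms, Theorem 4 settles uniqueness but not the maximum number of equilibria when Condition 1 fails.

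## Appendix A: Zeros of Exponential Sums and Laguerre Polynomials

Write $\operatorname{Wr}$ for the Wronskian. We use four standard facts about smooth functions on an interval; for the first three see Karlin and Studden (1966) and Karlin (1968).

- **(F1)** If $\operatorname{Wr}(u_1,\dots,u_l)$ never vanishes for $l=1,\dots,d$, then a nontrivial combination of $u_1,\dots,u_d$ has at most $d-1$ zeros.
- **(F2)** If $g_l=\operatorname{Wr}(u_1,\dots,u_j,u_{j+l})$, then $\operatorname{Wr}(g_1,\dots,g_l)=\operatorname{Wr}(u_1,\dots,u_j)^{l-1}\operatorname{Wr}(u_1,\dots,u_{j+l})$.
- **(F3)** If the nonzero elements of a $d$-dimensional space have at most $d-1$ zeros, then every Hermite interpolation problem with at most $d$ conditions is solvable in that space.
- **(F4)** Suppose functions converge locally uniformly with all derivatives, and each has at least $d$ zeros in a fixed compact set. Then so does the limit, by Rolle's theorem.

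Rolle's theorem also shows that applying $\partial_\theta+\beta=e^{-\beta\theta}\partial_\theta e^{\beta\theta}$ lowers the number of zeros by at most one.

**Lemma 1** *Let $U=\sum_{k=1}^mb_ke^{-\beta_k\theta}$ be an $m$-term positive exponential sum. Let $S$ be the $d$-dimensional space spanned by all the $e^{-\beta_k\theta}$ and by $d-m$ of the functions $\theta e^{-\beta_k\theta}$.*

*(a) If $1\le j\le m$ and $g\in S\setminus\operatorname{span}(U,\dots,U^{(j-1)})$, then $\operatorname{Wr}(U,\dots,U^{(j-1)},g)$ has at most $d-j-1$ real zeros.*

*(b) A nonzero element of $S+\operatorname{span}(\theta)$ has at most $d$ positive zeros.*

Part (a) was suggested by the results of Mazure (2011) on general Chebyshev spaces. For exponential sums there is a direct proof.

*Proof.* (a) Let $u_l=U^{(l-1)}$ for $l\le m$, and let $u_{m+1},\dots,u_d$ be the chosen functions $\theta e^{-\beta_k\theta}$. For $l\le m$, $\operatorname{Wr}(u_1,\dots,u_l)$ is the Gram determinant of $1,x,\dots,x^{l-1}$ for the measure with mass $b_ke^{-\beta_k\theta}$ at $-\beta_k$, so it is positive. For $l\ge m$, the functions $u_1,\dots,u_l$ are a fundamental system of a linear differential equation with constant coefficients, so their Wronskian never vanishes. By (F2), the functions $g_1,\dots,g_{d-j}$ satisfy the hypothesis of (F1). The Wronskian in the statement is a nontrivial combination of them.

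(b) For elements of $S$, use (F1). Otherwise apply the product of the $d$ factors $\partial_\theta+\beta_k$ that annihilates $S$. It maps $\theta$ to an affine function with positive coefficients, which has no positive zero. □

**Lemma 2** *Let $F(\theta;\xi,\lambda)$ be smooth, and let $F(\cdot\,;\xi^0,\lambda^0)$ have distinct zeros $\theta_1,\dots,\theta_r$ of multiplicities $\mu_1,\dots,\mu_r$. Let $\dot F$ denote the derivative of $F$ in a direction of $\xi$. Suppose the numbers $\dot F^{(l)}(\theta_j)$, for $j\le r$ and $0\le l\le\mu_j-2$, can be prescribed arbitrarily by choosing that direction. Then for every $\lambda$ near $\lambda^0$ there is $\xi$ near $\xi^0$ such that $F(\cdot\,;\xi,\lambda)$ has at least $\sum_j\mu_j$ zeros.*

*Proof.* Consider the equations $F^{(l)}(\theta_j;\xi,\lambda)=0$, $0\le l\le\mu_j-1$, in the unknowns $\xi,\theta_1,\dots,\theta_r$. The Jacobian column for $\theta_j$ has a single nonzero entry, $F^{(\mu_j)}(\theta_j)$, in row $(j,\mu_j-1)$. By hypothesis, the $\xi$-columns have full rank on the remaining rows. So the Jacobian has full row rank, and the implicit function theorem applies. □

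For a sum $W$ with exponents $\beta_1<\dots<\beta_m$, $m\ge2$, we will take $\lambda=\beta_m$ and let $\xi$ contain the coefficients and the interior exponents. The variation $\dot W$ then ranges over

$$S_0=\operatorname{span}\{e^{-\beta_k\theta}\ (1\le k\le m),\ \ \theta e^{-\beta_k\theta}\ (1<k<m)\},\qquad\dim S_0=2m-2.$$

Whenever Lemma 2 applies, we can lower $\beta_m$ with $\beta_1$ fixed, and so reduce the spread without losing zeros.

**Lemma 3** *$K_{M+N-1}(t)\le K_M(t)K_N(t)$ for all $M,N\ge2$ and $t>0$.*

*Proof.* It suffices to prove, for $2\le k<l$, that

$$x_{l,k}/x_{l,1}\le K_k\qquad\text{and}\qquad x_{l,l}/x_{l,l-k+1}\le K_k.\tag{9}$$

Indeed, for $l=M+N-1$, multiply the first inequality with $k=N$ by the second with $k=M$.

The Laguerre equation shows that $u_k(x)=x^{(t-1)/2}e^{-x/2}L_k(x)$ satisfies

$$(xu_k')'+\Big(k+\frac t2-\frac x4-\frac{(t-1)^2}{4x}\Big)u_k=0 .$$

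For $\lambda>0$, the function $\tilde u(x)=u_l(\lambda x)$ satisfies the same equation with the bracket increased by

$$D(x)=\lambda(l+t/2)-(k+t/2)+(1-\lambda^2)x/4 .$$

Hence $[x(u_k'\tilde u-u_k\tilde u')]'=Du_k\tilde u$. The expression in square brackets is $O(x^t)$ at $0$ and tends to $0$ at infinity.

Take $\lambda=x_{l,1}/x_{k,1}<1$, so that $u_k$ and $\tilde u$ share their first positive zero. The integral of $Du_k\tilde u$ over $(0,x_{k,1})$ vanishes, so $D$ changes sign there. Since $D$ is increasing, it is positive on $[x_{k,1},\infty)$. By Sturm's comparison theorem, $\tilde u$ vanishes between any two consecutive positive zeros of $u_k$. Thus $x_{l,k}/\lambda\le x_{k,k}$, which is the first inequality in (9).

Now take $\lambda=x_{l,l}/x_{k,k}>1$, so that the last zeros agree. Integration over $(x_{k,k},\infty)$ shows that the decreasing function $D$ changes sign there, so it is positive on $(0,x_{k,k}]$. Sturm's theorem gives $x_{l,l-k+1}/\lambda\ge x_{k,1}$, which is the second inequality. □

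## Appendix B: Proofs

**Proof of Theorem 1.** Let $F=w'-1/t$, and let $W$ have $m$ terms. The function $F$ is analytic and negative near $\pm\infty$, so its number of zeros is finite and even.

*Step 1: $F$ has at most $2m-2$ zeros.* We have $tF=(tw-\theta)'=\operatorname{Wr}(V,\,tW-\theta V)/V^2$. Apply Lemma 1(a) with $U=V$, $d=2m$ and $j=1$. In particular, $m\ge N$.

*Step 2: if $F$ has $r\ge2$ distinct zeros, the spread can be reduced without losing zeros or adding terms.* Since $1+w'=WW''/W'^2$, a variation $\dot W=g$ gives

$$\dot F=\frac{WW''}{W'^2}\Big(\frac gW-\frac{2g'}{W'}+\frac{g''}{W''}\Big)=\frac W{W'^2}\,\frac{\operatorname{Wr}(W,W',g)}{\operatorname{Wr}(W,W')}+F'\,\frac{\operatorname{Wr}(W,g)}{\operatorname{Wr}(W,W')}.\tag{10}$$

To verify the second equality, note that both sides are second order linear operators in $g$ with the same leading coefficient. Both send $W$ to $0$ and $W'$ to $F'$. As $\operatorname{Wr}(W,W')>0$, they coincide.

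At a zero $\theta_j$ of multiplicity $\mu_j$, the last term of (10) has a zero of multiplicity at least $\mu_j-1$. So it does not affect $\dot F^{(l)}(\theta_j)$ for $l\le\mu_j-2$. As $g$ ranges over $S_0$, the other term ranges over a space of dimension $2m-4$. By Lemma 1(a) with $j=2$, the nonzero elements of this space have at most $2m-5$ zeros. By Step 1, the number of conditions in Lemma 2 is

$$\sum_j(\mu_j-1)\le2m-2-r\le2m-4 .$$

So (F3) verifies the hypothesis of Lemma 2, and the spread can be reduced.

*Step 3: if $F$ has a zero $\theta_0$ of multiplicity at least $2N-2$, the spread is at least $K_N$.* Put $w_0=w(\theta_0)$. Then $w(\theta_0+tw_0s)=w_0(1+s)+O(s^{2N-1})$. Integrating $(\log W)'=-1/w$ gives

$$W(\theta_0+tw_0s)/W(\theta_0)=(1+s)^{-t}+O(s^{2N}).$$

The left side is $\mathbb E e^{-sX}$, where $X=tw_0\beta_k$ with probability $b_ke^{-\beta_k\theta_0}/W(\theta_0)$. So $X$ has the moments of the gamma distribution up to order $2N-1$.

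We finish with Chebyshev's classical argument. Let $q(x)=L_N(x)/(x-x_{N,1})$. Matching moments and orthogonality give $\mathbb E[(X-x_{N,1})q(X)^2]=0$ and $\mathbb E[q(X)^2]>0$. Hence $\min X\le x_{N,1}$. In the same way $\max X\ge x_{N,N}$, and the spread equals $\max X/\min X$.

*Step 4: the general case.* We use induction on $N$. Let $\mathcal C$ be the class of sums with at most $m$ terms whose $F$ has at least $2N-2$ zeros. Choose $W^\nu\in\mathcal C$ whose spreads tend to the infimum $\kappa^*$ over $\mathcal C$. Rescaling $\theta$ preserves $\mathcal C$, so we may take the smallest exponent to be $1$. Passing to a subsequence, the number of terms is constant and $\beta_k^\nu\to\beta_k\in[1,\kappa^*]$.

List $2N-2$ zeros of $F^\nu$ in increasing order. We may assume that each consecutive difference converges in $[0,\infty]$. Cutting the list at the infinite limits divides it into groups $i=1,\dots,I$, of sizes $n_i\ge1$. Let $s_i^\nu$ be the first zero in group $i$. We may also assume that the weights

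$$\omega_{ik}^\nu=b_k^\nu e^{-\beta_k^\nu s_i^\nu}/W^\nu(s_i^\nu)\in[0,1]$$

converge to limits $\omega_{ik}$. Then $W^\nu(s_i^\nu+\theta)/W^\nu(s_i^\nu)$ converges, locally uniformly with all derivatives, to $\overline W_i(\theta)=\sum_k\omega_{ik}e^{-\beta_k\theta}$.

By (F4) and parity, the function $F$ of $\overline W_i$ has at least $2N_i-2$ zeros, where $N_i=1+\lceil n_i/2\rceil$. Note that $2\le N_i\le N$ and $\sum_i(N_i-1)\ge N-1$.

For groups $i<j$ we have

$$\omega^\nu_{ik}\,\omega^\nu_{jl}=\omega^\nu_{il}\,\omega^\nu_{jk}\,e^{-(\beta_l^\nu-\beta_k^\nu)(s_j^\nu-s_i^\nu)},$$

so $\omega_{ik}\omega_{jl}=0$ whenever $\beta_l>\beta_k$. Thus every exponent of $\overline W_j$ is at most every exponent of $\overline W_i$. The product of the spreads of $\overline W_1,\dots,\overline W_I$ is therefore at most $\kappa^*$.

If some $N_i=N$, as must happen when $N=2$, then $\overline W_i\in\mathcal C$ attains the infimum. By Step 2 its $F$ has only one distinct zero, and Step 3 gives $\kappa^*\ge K_N$. Otherwise the induction hypothesis and Lemma 3 give

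$$\kappa^*\ge\prod_iK_{N_i}\ge K_{1+\sum_i(N_i-1)}\ge K_N .$$

Finally, Step 2 shows that a member of $\mathcal C$ with two distinct zeros has spread greater than $\kappa^*$. □

**Proof of Proposition 1.** We have $\theta^{-t}=\int_0^\infty e^{-x(\theta-1)}x^{t-1}e^{-x}dx/\Gamma(t)$. Apply the $N$-point Gauss rule for the gamma density, which has nodes $x_{N,k}$ and positive weights and is exact to degree $2N-1$. This gives a positive exponential sum $W_{\mathbf 1}$ such that $\theta^{-t}-W_{\mathbf 1}$ has a zero of multiplicity at least $2N$ at $1$.

Now require the divided differences of $\theta^{-t}-W$ at $(y_1,\dots,y_j)$ to vanish for $j=1,\dots,2N$. These are $2N$ smooth equations in the coefficients and exponents of $W$. At $\mathbf y=\mathbf 1$ their Jacobian is, up to nonzero row and column factors, the Wronskian matrix of the functions $e^{-x_{N,k}\theta}$ and $\theta e^{-x_{N,k}\theta}$. This matrix is nonsingular, so the implicit function theorem gives $W_{\mathbf y}$.

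The operator $\prod_k(\partial_\theta+\beta_k)^2$ sends $\theta^{-t}-W_{\mathbf y}$ to $\int_0^\infty\prod_k(\beta_k-x)^2e^{-x\theta}x^{t-1}dx/\Gamma(t)>0$. So there are no positive zeros beyond the $2N$ prescribed ones. □

We record one consequence. Suppose the entries of $\mathbf y$ come in equal pairs. Then $W_{\mathbf y}(\theta)\le\theta^{-t}$ for all $\theta>0$, since the difference is positive near $0$ and never changes sign. For a nest with $W(\theta)=W_{\mathbf y}(\theta-\rho)$, apply (3) at $\theta=\rho+(t/V)^{1/(1+t)}$. This gives, for every price vector,

$$P-\rho V\le(1+t)(V/t)^{t/(1+t)}.\tag{11}$$

Equality holds at the adjusted markups $\rho+y_j$, because there $W=y_j^{-t}$ and $V=ty_j^{-t-1}$.

**Proof of Theorem 2.** (a) Call a maximal open interval on which $\phi_i$ is strictly increasing a *branch* of nest $i$. If $t_i\le0$, there is one branch. If there are $N\ge2$ branches, their finite endpoints give $2N-2$ distinct zeros of $\phi_i'=1-t_iw_i'$. Theorem 1 then gives $N\le m_i$ and $K_N(t_i)<\kappa_i$. So nest $i$ has at most $\mathcal N_i$ branches.

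Take a local maximizer of $R$ with value $\rho$. It has the form (2). For nearby markups, $\sum_i(f_i-\rho a_i)\le\rho$, with equality at the maximizer. So each $\theta_i$ locally maximizes $f_i-\rho a_i$, whose derivative is $a_i'(\phi_i-\rho)$. Since $a_i'<0$, the nonconstant analytic function $\phi_i-\rho$ passes from negative to positive at $\theta_i$. Hence $\theta_i$ lies in a branch, and

$$\phi_i(\theta_i)=\rho\ \text{ for all }i,\qquad \rho=\sum_iG_i(\theta_i).$$

Fix one branch in each nest. The first equations make each $\theta_i$ an increasing function of $\rho$, and by (4) each $G_i$ decreases along a branch. So the last equation has at most one solution. There is thus at most one local maximizer for each choice of branches.

(b) Let $\rho$ be a number to be fixed below. If $\mathcal N_i\ge2$, apply Proposition 1 with $t=t_i$ and with $\mathbf y$ made of $\mathcal N_i$ distinct points, each taken twice. Choose them so near $1$ that the spread is below $\kappa_i$, and set $W_i(\theta)=W_{\mathbf y}(\theta-\rho)$. Since $t_i/(1+t_i)=1-\gamma_i$, inequality (11) gives

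$$V_i^{\gamma_i-1}(P_i-\rho V_i)\le C_i:=(1+t_i)\,t_i^{\gamma_i-1},$$

with equality at $\mathcal N_i$ price vectors.

If $\mathcal N_i=1$, use one product with $W_i(\theta)=e^{-(\theta-\rho)}$. The same expression equals $(\theta-\rho+1)e^{-\gamma_i(\theta-\rho)}$, and we let $C_i$ be its maximum.

No $C_i$ depends on $\rho$, so we may set $\rho=\sum_iC_i$. Summing over nests gives $R\le\rho$, with equality at $\prod_i\mathcal N_i$ price vectors. By (a) there are no other local maximizers. □

The proof of Theorem 3 uses one more lemma, which disposes of the no-purchase option in the MNL model.

**Lemma 4** *Let $\tau>0$, $z\ge0$ and $N\ge2$, and let $W$ be a positive exponential sum. If $E=\tau W+\theta W'-z\theta$ has at least $2N-2$ distinct real zeros, then $W$ has at least $N$ terms and spread greater than $K_N(\tau)$.*

*Proof.* Let $W$ have $m$ terms and smallest exponent $\beta_1$. Then $E>0$ for $\theta\le0$ and $E<0$ for $\theta>\tau/\beta_1$, so the number of zeros is odd. It is therefore at least $2N-1$, and by Lemma 1(b) it is at most $2m-1$. Hence $m\ge N$.

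Minimize the spread over all pairs $(W,z)$ with $z\ge0$, at most $m$ terms and at least $2N-1$ zeros of $E$. Rescaling $\theta$, $W$ and $z$, we may assume $\beta_1=1$ and $W(0)=1$. The zeros then lie in $(0,\tau]$. So $E'=(\tau+1)W'+\theta W''-z$ vanishes somewhere in that interval, which gives $z\le\tau\max_k\beta_k^2$. By compactness and (F4), the minimum is attained.

Suppose a minimizing pair has $z>0$. Let it have $m'\ge2$ terms, and zeros $\theta_j$ of multiplicities $\mu_j$, so that $\sum_j\mu_j\le2m'-1$. Include $z$ among the variables $\xi$ of Lemma 2. Then

$$\dot E=\tau g+\theta g',\qquad g=\dot W-\dot z\,\theta/(\tau+1),$$

and $g$ ranges over $S_0+\operatorname{span}(\theta)$, which has dimension $2m'-1$. By Lemma 1(b) and (F3), all the values $g^{(l)}(\theta_j)$ with $l\le\mu_j-1$ can be prescribed. Since $\theta_j>0$, so can all $\dot E^{(l)}(\theta_j)$ with $l\le\mu_j-2$. Lemma 2 then reduces the spread, a contradiction.

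Every minimizing pair thus has $z=0$, so that $E=V(\tau w-\theta)$. By Rolle's theorem $\tau w'-1$ has at least $2N-2$ zeros, and Theorem 1 shows that the minimum is at least $K_N(\tau)$.

If the original pair had spread exactly $K_N(\tau)$, it would be a minimizer. Then $z=0$, and by Theorem 1 the function $\tau w'-1$ would have just one distinct zero and so be negative elsewhere. Then $\tau w-\theta$ would be strictly decreasing, although $E$ has two distinct zeros. □

**Proof of Theorem 3.** In an equilibrium each firm uses prices of the form (2) and earns a positive profit. Let $A=a_0+\sum_la_l$. Neither of two firms $i,j$ gains by copying the other, so

$$\frac{f_i}A\ge\frac{f_j}{A-a_i+a_j},\qquad\frac{f_j}A\ge\frac{f_i}{A+a_i-a_j}.$$

Multiplying gives $A^2-(a_i-a_j)^2\ge A^2$. So $\theta_i=\theta_j$, and every equilibrium is symmetric and solves (7).

(c) Here $\tau\le0$ or $\kappa\le K_2(\tau)$. In either case $\tau w-\theta$ is strictly decreasing, in the second because Theorem 1 allows $\tau w'-1$ at most one distinct zero. Since $t<\tau$ and $w'\ge0$, $\phi$ is strictly increasing. If $a_0=0$, there is clearly at most one root of (7).

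If $a_0=1$, then $\tau w-\theta$ and $\phi$ have the same sign at a root, and their sum $(\tau-t)w$ is positive. So all roots lie in the interval where both are positive. There the left side of (7) decreases and the right side increases, so there is at most one root.

(b) By (c) we may assume $\tau>0$. If $a_0=0$, equation (7) is $E=0$ with $z=0$. If $\gamma=1$, then $a=V$ and $\phi=\theta$, so it is $E=0$ with $z=a_0/(n-1)$. By Lemma 4, $2\mathcal N$ distinct roots would force $m\ge\mathcal N+1$ and $\kappa>K_{\mathcal N+1}(\tau)$. This contradicts the definition of $\mathcal N$.

(a) If $\mathcal N=1$, give each firm one product. Then $w$ is constant, (7) has a root in $[tw,\tau w]$, and this root is an equilibrium because $\phi'=1$.

Let $\mathcal N\ge2$. Apply Proposition 1 with $\tau$ in place of $t$ and with $2\mathcal N$ distinct points $y_j$ near $1$. The spread is then below $\kappa$. The function $\theta^\tau W_{\mathbf y}$ equals $1$ at each $y_j$, so its derivative $\theta^{\tau-1}V(\tau w-\theta)$ changes sign between consecutive $y_j$. Hence (7) has at least $2\mathcal N-1$ distinct roots between $\min_jy_j$ and $\max_jy_j$ when $a_0=0$, and also for all small $a_0=\varepsilon>0$. Multiplying $W_{\mathbf y}$ by $\varepsilon^{-1/\gamma}$ turns the game with $a_0=\varepsilon$ into one with $a_0=1$ and the same payoffs.

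It remains to show that these roots are global best responses. As $\mathbf y\to\mathbf 1$ and $\varepsilon\to0$, the data $(W,Z)$ of a firm's problem at any of them tend to $(W_{\mathbf 1},Z_0)$, where $Z_0=(n-1)\tau^\gamma$. For the limiting problem, use (11) with $\rho=0$ and $\tau$ in place of $t$. Since $1/(1+\tau)=(n-1)\gamma/n$, it bounds the profit by a positive constant times

$$a^{1/n}/(Z_0+a).$$

This bound is maximized only at $a=\tau^\gamma$, that is, at $\theta=1$, where (11) is an equality. So $\theta=1$ is the unique maximizer. Moreover $w'(1)=1/\tau$, so $\phi'(1)=1-t/\tau>0$.

Choose a compact interval $J$, with $1$ in its interior, on which $\phi'>0$. For data near $(W_{\mathbf 1},Z_0)$ we still have $\phi'>0$ on $J$, so by (5) the profit has at most one stationary point in $J$. Uniformly over such data, the profit is negative for very negative $\theta$ and tends to $0$ as $\theta\to\infty$. Its global maximizers therefore converge to $1$ and eventually lie in $J$. A stationary point in $J$ is then the global maximizer, so all $2\mathcal N-1$ roots are equilibria. □

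**Proof of Theorem 4.** We parametrize by total attraction, as in the aggregative approach of Nocke and Schutz (2018). Assume for now that all $\delta_i>0$, which Condition 1 implies. The Kantorovich inequality states that $w_iv_i\le(1+\kappa_i)^2/(4\kappa_i)$. Hence

$$h_i:=\frac{\phi_i'}{w_iv_i}=1-\frac1{\gamma_i}\Big(1-\frac1{w_iv_i}\Big)\ge\delta_i>0 .$$

By (5), the first order conditions characterize equilibria. With $A=1+\sum_la_l$, they say that for each $i$

$$\phi_i>0\qquad\text{and}\qquad A=A_i(\theta_i):=a_i+G_i/\phi_i .$$

On the half-line $\{\phi_i>0\}$ we have $A_i'=a_i'-A_i\phi_i'/\phi_i<0$, and $A_i$ decreases from $\infty$ to $0$. Let $\theta_i(A)$ be its inverse. Equilibria correspond one-to-one to the zeros of

$$\Psi(A)=1+\sum_ia_i(\theta_i(A))-A .$$

We have $\Psi>0$ on $(0,1]$. Also $\Psi\to-\infty$, since $a_i$ is bounded on $\{\phi_i>0\}$.

At a zero of $\Psi$, $Q_i=a_i/A_i$, and so $w_i/(\gamma_i\phi_i)=(1-Q_i)/Q_i$. Using (4),

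$$\frac{A_i'}{a_i'}=1+\frac{\phi_i'}{Q_i\gamma_iv_i\phi_i}=1+\frac{h_i(1-Q_i)}{Q_i^2}.$$

Therefore, at such a zero,

$$\Psi'=\Sigma-1,\qquad\text{where }\ \Sigma=\sum_iQ_iu_i,\quad u_i=\frac{Q_i}{Q_i^2+h_i(1-Q_i)}.$$

(a) Write $1-Q_i=Q_0+\sum_{j\ne i}Q_j$, where $Q_0=1/A$ and $j$ runs over firms. Since $\Sigma=\sum_i\big(Q_i^2+h_i(1-Q_i)\big)u_i^2$, we obtain

$$\Sigma-\Sigma^2=Q_0\sum_ih_iu_i^2+\sum_{i<j}\big(h_iQ_ju_i^2+h_jQ_iu_j^2-2Q_iQ_ju_iu_j\big).$$

Each bracket is nonnegative by the arithmetic-geometric mean inequality, because $h_ih_j\ge1/4\ge Q_iQ_j$. The first term is positive, so $\Sigma<1$. Thus $\Psi'<0$ at every zero, and $\Psi$ has exactly one zero.

(b) Say $\delta_1\delta_2<1/4$. Lowering $\kappa_1$ and $\kappa_2$ if necessary, we may assume that $\delta_1,\delta_2>0$ and that this inequality still holds. Replace $\kappa_i$ by $1$ for $i>2$. Give firm $i$ two products, with sensitivities $1$ and $\kappa_i$.

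Take any positive $Q_0,\dots,Q_n$ with sum $1$, and set

$$\bar w_i=\frac{1+1/\kappa_i}2,\qquad\theta_i=t_i\bar w_i+\frac{Q_i\bar w_i}{\gamma_i(1-Q_i)}.$$

Choose the qualities so that, at $\theta_i$, the two products sell equally and $a_i=Q_i/Q_0$. Then $w_i=\bar w_i$, $h_i=\delta_i$ and $A_i=1/Q_0$, so this is an equilibrium. As $Q_1,Q_2\to1/2$,

$$\Sigma\to\frac1{1+2\delta_1}+\frac1{1+2\delta_2},$$

which exceeds $1$ because $\delta_1\delta_2<1/4$. So for suitable shares $\Psi$ has a zero with positive slope. It must then have another zero on each side. □

**Proof of Corollary 1.** Problem (8) adds $\Delta$ to every cost. This only translates $W$, so the branches, viewed as sets of price vectors, do not depend on $\Delta$. Measure $\theta$ from the original costs. By the proof of Theorem 2(a), each maximizer lies in one of at most $\mathcal N$ branches, and each branch holds at most one maximizer.

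Since $Q$ decreases in $\theta$, comparing objectives shows that every maximizer at $\Delta$ is at most every maximizer at $\Delta'>\Delta$. So each value of $\Delta$ with several maximizers is an upward jump to a later branch, and there are at most $\mathcal N-1$ such values. Maximizers stay bounded for bounded $\Delta$, so the solution is continuous elsewhere.

For sharpness, take the nest of Theorem 2(b) with $n=1$. At $\Delta=0$ it has maximizers $\theta_1<\dots<\theta_{\mathcal N}$, one in each branch, with common value $\rho$ and distinct shares $Q_1,\dots,Q_{\mathcal N}$. By (3), the best profit at share $Q$ is $(Q/V)\min_\theta\{\theta V+W(\theta)\}$, where $V^\gamma=Q/(1-Q)$.

By (F3), some combination $g$ of the $\mathcal N$ exponentials of $W$ has $g(\theta_k)=-Q_kV(\theta_k)$ for all $k$. Replace $W$ by $W+\varepsilon g$ for small $\varepsilon>0$, which leaves the spread unchanged, and set $\Delta=-2\varepsilon Q_j$. By the envelope theorem, the maximum of (8) near share $Q_k$ becomes

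$$\rho+\varepsilon(2Q_jQ_k-Q_k^2)+o(\varepsilon),$$

while away from these shares the objective stays below $\rho$ by a fixed margin. The displayed value is largest only for $k=j$. So each branch holds the unique solution for some $\Delta$, which forces $\mathcal N-1$ jumps. Translating $W$ moves them to positive values of $\Delta$. □
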